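\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\numberwithin{equation}{section}

\title[Sharp stability of three characterizations]
{Sharp Stability of Three Characterizations of the Normal Distribution
under Bounded Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62E10. Secondary: 60E10.}
\keywords{Characterization of normal distribution, stability, noncentral chi-square}

\begin{document}
\begin{abstract}
By a theorem of Kagan and Shalaevski, an i.i.d.\ sample is normal if the law of
$\sum_{i=1}^n(X_i+a_i)^2$ is a function of $|a|$. Cook needed only the
independence of a pair of subvectors, and Ejsmont replaced the quadratic part of
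the statistic by arbitrary terms $Y+Z$. We find the exact price of each
generalization. Suppose that the invariance holds up to $\eps$ in the Kolmogorov
distance for shifts $a$ in a fixed ball, that $X$ is normalized and sub-Gaussian,
and that $Y+Z$ has a bounded exponential moment. Then the largest possible
Wasserstein distance from $X$ to the standard normal law has order
$\eps^{2/(n+1)}$ for independent coordinates, $1/\log(1/\eps)$ in Cook's setting
with $n\ge3$, and $\sqrt{\log\log(1/\eps)/\log(1/\eps)}$ in Ejsmont's setting.
The lower bounds come from explicit examples, and the upper bounds match them up
to constants.
\end{abstract}
\maketitle

\section{Introduction}
\begin{quote}
\textit{Normality is a myth; there never was, and never will be, a normal
distribution. R.C. Geary \cite{Geary}}.
\end{quote}

This paper is motivated by a chain of three theorems about a random vector
$X=(X_1,\dots,X_n)$, $n\ge 2$, with nondegenerate coordinates. Kagan and
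Shalaevski \cite{KS} proved that i.i.d.\ coordinates must be normal if the law of
$|X+a|^2$ depends on $a\in\R^n$ only through $|a|$. Cook \cite{Cook} showed that
it suffices for $X'=(X_1,\dots,X_m)$ to be independent of
$X''=(X_{m+1},\dots,X_n)$. Ejsmont \cite{Ejs} showed that the quadratic part of
the statistic can be replaced at will: if $(X',Y)$ and $(X'',Z)$ are independent
and have all moments, and the law of $a\cdot X+Y+Z$ depends only on $|a|$, then
the $X_i$ are i.i.d.\ normal. The moment assumption was later removed by Ejsmont,
Milo\v{s}evi\'c and Obradovi\'c \cite{EMO}, who based a test of normality and
independence on the result.

The three theorems have the same conclusion. We show that they differ sharply
once the hypothesis holds only up to an error $\eps$, in the Kolmogorov distance,
for shifts $|a|\le\rho$ with $\rho\ge1$ fixed. Bounded shifts are natural here.
The probability $P(|X+a|^2>q)$ is the power of the chi-square test, and at a given
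level it is informative only for bounded $a$. Moreover, letting $|a|\to\infty$
erases both $|X|^2$ and $Y+Z$, and turns all three theorems into Maxwell's
characterization by spherical symmetry; this is the proof in \cite{EMO}.

Assume that $EX_i^2=1$ and that $|X|^2$ and $Y+Z$ have bounded exponential
moments. Our result (Theorem \ref{th:main}) is that the worst Wasserstein
distance from $X$ to the standard normal law has the following exact order.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
independent objects & statistic & order\\
\hline
$X_1,\dots,X_n$ & $|X+a|^2$ & $\eps^{2/(n+1)}$\\
$X'$, $X''$ (with $n\ge3$) & $|X+a|^2$ & $1/\log(1/\eps)$\\
$(X',Y)$, $(X'',Z)$ & $a\cdot X+Y+Z$ & $\sqrt{\log\log(1/\eps)/\log(1/\eps)}$\\
\hline
\end{tabular}
\end{center}
Thus passing from independent variables to a pair of independent vectors turns a
power into a logarithm, and discarding the quadratic part costs almost a further
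square root. The first two upper bounds need only bounds on finitely many
moments.

We know of no earlier quantitative version of these three theorems. The model for
such results is Sapogov's logarithmic estimate in Cram\'er's theorem \cite{Sap},
which Maloshevskii \cite{Mal} proved to be sharp; see \cite{BCG} for later work.
Several of our tools come from other subjects. Our data are the masses of balls
with centers in a bounded set, and it is known in tomography that some
oscillations are almost invisible to such data \cite{KK}. The rate
$1/\log(1/\eps)$ is familiar from unique continuation for the wave equation
\cite{John,Leb,LL}, and polynomial extrapolation of Fourier transforms is a
standard device, used for instance in \cite{IN}. Gauss quadrature as an imitation
of the normal law behind additive noise appears in \cite{WV}. The most delicate
step is the upper bound $\eps^{2/(n+1)}$. It rests on the observation that
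averaging the shifts of $n-1$ coordinates makes the data smooth, up to $\eps$, in
the remaining shift, and that independence allows us to undo this averaging.

Section 2 fixes the notation and collects four lemmas. Section 3 contains the
examples, the matching upper bounds and the resulting theorem. We end with a
remark on unbounded shifts and two problems.

\section{Distances and characteristic functions}

Throughout, $1\le m<n$ and $\rho\ge1$ are fixed, and $G$ is a standard normal
vector in $\R^n$. We write $\gamma_d$ for the standard normal density on $\R^d$,
$\Phi$ for the normal distribution function, $\varphi_A$ for the characteristic
function of $A$, and $\<x\>=(1+|x|^2)^{1/2}$. The Kolmogorov and Wasserstein
distances are
$$d_K(A,B)=\sup_q|P(A\le q)-P(B\le q)|,\qquad
W(A,B)=\sup_{\mathrm{Lip}(h)\le1}|Eh(A)-Eh(B)|.$$
The failure of invariance is measured by
\begin{align*}
\Delta_\rho(X)&=\sup_{|a|=|b|\le\rho}d_K\big(|X+a|^2,|X+b|^2\big),\\
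\Delta_\rho(X;V)&=\sup_{|a|=|b|\le\rho}d_K(a\cdot X+V,\;b\cdot X+V).
\end{align*}
Both increase with $\rho$, and $\Delta_\rho(X)=\Delta_\rho(X;|X|^2/2)$. We use
two normalizations, with given constants $M_p$ and $K\ge4n$:
\begin{align}
&EX_i^2=1\ \ (i\le n),\qquad E|X|^p\le M_p\ \ (p=1,2,\dots);\tag{M}\\
&EX_i^2=1\ \ (i\le n),\qquad Ee^{|X|^2/K}\le2.\tag{E}
\end{align}
Condition (E) implies (M) for suitable $M_p$, and $G$ satisfies (E). The letters
$c,C$ denote positive constants depending only on $n$, $\rho$ and on $K$ or
finitely many $M_p$. We always assume that $\eps>0$ is smaller than such a
constant, and we put $L=\log(1/\eps)$. Finally, $X^*=OX$, where $O$ is a Haar
distributed orthogonal matrix independent of $X$.

If $d_K(A,B)\le\eps$ and $E|A|^p+E|B|^p\le C$ for some $p\ge2$, then
\begin{equation}\label{eq:cf}
|\varphi_A(t)-\varphi_B(t)|\le|t|\int_\R\min(\eps,C|q|^{-p})\,dq
\le C|t|\eps^{1-1/p}.
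\end{equation}
The first three lemmas are standard, and we include the short proofs.

\begin{lem}\label{lem:int}
Let $\Omega\subset\R^d$ be compact and convex with nonempty interior. If
$|f|\le\eta\le1$ on $\Omega$ and the derivatives of $f$ of order $N$ are
continuous and bounded by $B$, then
$|\partial^\alpha f|\le C(\Omega,N)(1+B)\eta^{1-|\alpha|/N}$ on $\Omega$ for
$|\alpha|<N$.
\end{lem}
\begin{proof}
Let $p$ be the Taylor polynomial of degree $N-1$ at $x\in\Omega$, and let
$h=\eta^{1/N}$. The polynomial $y\mapsto p(x+h(y-x))$ is $O((1+B)\eta)$ on
$\Omega$. By equivalence of norms, so are its derivatives at $y=x$, which are
$h^{|\alpha|}\partial^\alpha f(x)$.
\end{proof}

\begin{lem}\label{lem:ext}
Let $f$ be entire on $\C^n$ and $0<r\le\ell$. Suppose that $|f|\le\eta$ on the
real ball of radius $r$ and $|f|\le B$ on the complex ball of radius $6\ell$,
both centered at $0$. Then for every integer $D\ge1$,
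$$|f(\zeta)|\le(3\ell/r)^D\eta+3B\,2^{-D},\qquad \zeta\in\C^n,\ |\zeta|\le\ell.$$
\end{lem}
\begin{proof}
Let $p$ be the Taylor polynomial of degree $D-1$ at $0$. By Cauchy's estimate on
complex lines, $|f-p|\le\frac65B(|\zeta|/6\ell)^D$ for $|\zeta|\le\ell$. So
$|p|\le\eta':=\eta+\frac65B(r/6\ell)^D$ on the real ball. For $\xi\in\C^n$ with
$|\xi|\le r$, the Laurent polynomial $z\mapsto p((z\xi+z^{-1}\bar\xi)/2)$ is
bounded by $\eta'$ on $|z|=1$, hence by $w^D\eta'$ at $z=w:=3\ell/r$. As
$(w-w^{-1})/2\ge\ell/r$, the points $(w\xi+w^{-1}\bar\xi)/2$ cover the ball
$|\zeta|\le\ell$. There $|f|\le w^D\eta'+\frac65B6^{-D}$.
\end{proof}

In each dimension $d$ we fix a Schwartz function $J$ with integral $1$ whose
Fourier transform is supported in the unit ball, and we put
$J_\Lambda(x)=\Lambda^dJ(\Lambda x)$.

\begin{lem}\label{lem:smooth}
If $A,B$ are random vectors in $\R^d$, $d\le n$, with $E|A|^2+E|B|^2\le C$, then
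for $\Lambda\ge1$
$$W(A,B)\le C\Lambda^{-1}+C\Lambda^{2d+1}
\sup_{|s|\le\Lambda}|\varphi_A(s)-\varphi_B(s)|.$$
\end{lem}
\begin{proof}
Let $\mathrm{Lip}(h)\le1$ and $h(0)=0$. Multiply $h$ by
$\min(1,(2-|x|/\Lambda)_+)$. This changes both expectations by $O(1/\Lambda)$ and
gives a $3$-Lipschitz function with $L^1$ norm $O(\Lambda^{d+1})$. Convolving it
with $J_\Lambda$ changes it uniformly by $O(1/\Lambda)$. Now use Fourier
inversion.
\end{proof}

The last lemma shows that $|X|^2$ and $|X'|^2$ are always determined with good
accuracy.

\begin{lem}\label{lem:low}
Let $X$ satisfy \textup{(M)}, let $X',X''$ be independent, and let
$\Delta_1(X)\le\eps$. Then for $|t|\le T:=\eps^{-1/(100n)}$,
$$\big|Ee^{it|X|^2}-(1-2it)^{-n/2}\big|+\big|Ee^{it|X'|^2}-(1-2it)^{-m/2}\big|
+\big|EX_1e^{it|X'|^2}\big|\le C\eps^{0.9}.$$
\end{lem}
\begin{proof}
It suffices to treat $t\ge0$. Put
$f(s,t)=Ee^{is\cdot X+it|X|^2}-Ee^{is\cdot X^*+it|X|^2}$. Since
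$|X^*+a|=|X+O^{T}a|$, we have
\begin{equation}\label{eq:star}
d_K(|X+a|^2,|X^*+a|^2)\le\eps,\qquad|a|\le1.
\end{equation}
Writing $s=2ta$ and using \eqref{eq:cf} with $p=100$, we get
$|f|\le C\eps^{0.98}$ for $|s|\le2t$, $t\le T+1$. For $0\le t\le T$ this region
contains the translate by $(0,t)$ of the fixed cone
$\{(s,\tau):|s|\le2\tau\le2\}$. Lemma \ref{lem:int} with $N=400$ shows that the
derivatives of $f$ of order at most $4$ at $(0,t)$ are $O(\eta)$, where
$\eta=\eps^{0.97}$. In other words, if $P$ is a homogeneous polynomial of degree
$k\le4$ with mean $\bar P$ on the unit sphere, then
\begin{equation}\label{eq:P}
E\big[(P(X)-\bar P|X|^k)e^{it|X|^2}\big]=O(\eta),\qquad0\le t\le T.
\end{equation}

Let $\psi_1,\psi_2$ and $\psi=\psi_1\psi_2$ be the characteristic functions of
$|X'|^2$, $|X''|^2$ and $|X|^2$, and let $\psi_0=(1-2it)^{-n/2}$. Denote their
logarithmic derivatives by $u_1,u_2,u$ and $u_0=in/(1-2it)$. Then $u(0)=u_0(0)$.
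Let $[0,t_*]$ be the largest interval in $[0,T]$ on which
\begin{equation}\label{eq:boot}
|\psi|\ge|\psi_0|/2,\qquad|u-u_0|\le|u_0|/2.
\end{equation}
With $b=m/n$, the spherical means of $|x'|^2$ and $|x'|^2|x''|^2$ are $b$ and
$b(1-b)n/(n+2)$. Divide \eqref{eq:P} by $\psi$ and put $\eta'=\eta T^{n/2}$. On
$[0,t_*]$ we obtain
$$u_1=bu+O(\eta'),\qquad u_1u_2=b(1-b)\frac n{n+2}(u'+u^2)+O(\eta').$$
Since $u_2=u-u_1$ and $u$ is bounded, it follows that $u'=\frac2nu^2+O(\eta')$.
As $|u|\ge c/T$, we get $(1/u)'=-2/n+O(\eta'T^2)$, whereas $(1/u_0)'=-2/n$.
Therefore
$$|u-u_0|\le C|u_0|^2\eta'T^3\le C|u_0|^2\eps^{0.95}.$$
The function $|u_0|^2$ is integrable, so $\psi=\psi_0\exp O(\eps^{0.95})$. Thus
both inequalities in \eqref{eq:boot} are strict at $t_*$, and $t_*=T$.
Integrating $u_1=bu+O(\eta')$ gives $\psi_1=(1-2it)^{-m/2}\exp O(\eps^{0.95})$.
Finally, \eqref{eq:P} with $P=x_1$ reads $\psi_2\,EX_1e^{it|X'|^2}=O(\eta)$, and
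$|\psi_2|\ge|\psi|\ge cT^{-n/2}$.
\end{proof}

\section{The stability theorem}

We begin with the examples.

\begin{prop}\label{prop:ex}
For every large odd $k$, each of the following is realized by a random vector $X$
satisfying \textup{(E)}.
\begin{enumerate}
\item[(i)] The $X_i$ are i.i.d., $\Delta_\rho(X)\le Ck^{-(n+1)/2}$ and
$W(X,G)\ge c/k$.
\item[(ii)] \textup{(For $n\ge3$.)} The vectors $X',X''$ are independent,
$\Delta_\rho(X)\le Ce^{-ck}$ and $W(X,G)\ge c/k$.
\item[(iii)] The $X_i$ are i.i.d., $\Delta_\rho(X;Y)\le e^{-\frac12k\log k}$ and
$W(X,G)\ge c/\sqrt k$. Here $Y$ is independent of $X$, its law does not depend on
$k$, and $Ee^{|Y|/K}\le2$.
\end{enumerate}
In each case the same lower bound holds for $\max_id_K(X_i,G_i)$.
\end{prop}
\begin{proof}
In (i) and (ii) we compare the masses which $X$ and $G$ give to balls with center
in $\{|b|\le\rho\}$. This suffices because $\Delta_\rho(G)=0$.

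(i) Let $X_i$ have density $\gamma_1(x)(1+\frac12\sin kx)$. Then $X_i^2$ is
exactly $\chi^2_1$, so (E) holds. The lower bounds follow from
$$E\frac{\sin kX_1}k=\frac{1-e^{-2k^2}}{4k},\qquad
P(X_1>0)-\frac12=\frac{\gamma_1(0)+o(1)}{2k}.$$
The density of $X$ differs from $\gamma_n$ by a fixed linear combination of the
functions $\gamma_n(x)e^{ikv\cdot x}$, $v\in\{0,\pm1\}^n\setminus\{0\}$. So it is
enough to prove
\begin{equation}\label{eq:ball}
\Big|\int_{|x-b|\le\ell}\gamma_n(x)e^{i\xi\cdot x}dx\Big|\le C|\xi|^{-(n+1)/2},
\qquad|\xi|\ge1,\ |b|\le\rho,\ \ell>0.
\end{equation}
Integrate by parts $n$ times in the direction of $\xi$. The remaining volume
integral is $O(|\xi|^{-n})$. The $j$th boundary term, $1\le j\le n$, has modulus
$$|\xi|^{-j}\ell^{n-1}\Big|\int_{S^{n-1}}A_j(y)e^{i\ell\xi\cdot y}dy\Big|,$$
where each $C^N$ norm of $A_j$ is $O(e^{-\ell^2/4})$. By stationary phase
\cite[Ch.~VIII]{Stein}, the last integral is at most
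$C\|A_j\|_{C^N}(\ell|\xi|)^{-(n-1)/2}$ for some $N=N(n)$. This gives
\eqref{eq:ball}.

(ii) One of the two vectors has at least two coordinates, say $m\ge2$. Let $N$ be
an integer to be chosen. Convolve the indicator of
$[4\rho+\frac12,4\rho+\frac52]$ with $N$ copies of a fixed smooth probability
density rescaled to $[-\frac1{2N},\frac1{2N}]$. This is Ehrenpreis' cutoff $g$.
It satisfies $0\le g\le1$, vanishes outside $[4\rho,4\rho+3]$, equals $1$ on
$[4\rho+1,4\rho+2]$, and $|g^{(j)}|\le(CN)^j$ for $j\le N$. Let $(X_1,X_2)$ have,
at the point with polar coordinates $(r,\theta)$, the density
$$\frac1{2\pi}e^{-r^2/2}+c_0\,g(r)\sin k\theta,\qquad
c_0=\frac1{4\pi}e^{-(4\rho+3)^2/2},$$
and let $X_3,\dots,X_n$ be independent standard normal variables, independent of
$(X_1,X_2)$. Then $EX_i^2=1$ and $|X|^2$ is exactly $\chi_n^2$, so (E) holds.

Fix a nonzero smooth $g_0\ge0$ supported in $[4\rho+1,4\rho+2]$. The function
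$k^{-1}g_0(r)\sin k\theta$ is $C$-Lipschitz, and has mean $0$ under $G$ and mean
$c/k$ under $X$. Also $P(X_2>0)-\frac12=\frac{2c_0}k\int g(r)r\,dr\ge c/k$.

Conditioning on $X_3,\dots,X_n$, it remains to bound the integral $I$ of
$g(r)\sin k\theta$ over a disc with center $|b|\le\rho$ and radius $\ell$. If
$\ell\le3\rho$ or $\ell\ge5\rho+3$, then $I=0$. Otherwise the disc is
$\{r\le r(\theta)\}$, where
$$r(\theta)=b\cdot e_\theta+\sqrt{\ell^2-|b|^2+(b\cdot e_\theta)^2},\qquad
e_\theta=(\cos\theta,\sin\theta).$$
Since $\ell^2-|b|^2\ge8\rho^2$, the function $r(\theta)$ is holomorphic and
bounded by $C$ on $|\mathrm{Im}\,\theta|\le1$. We have
$$I=\int_0^{2\pi}\Gamma(r(\theta))\sin k\theta\,d\theta,\qquad
\Gamma(r)=\int_0^rg(y)y\,dy,$$
and $|\Gamma^{(j)}|\le C(CN)^j$ for $j\le N$. The $N$th derivative of
$\Gamma\circ r$ at a real point $\theta_0$ equals that of
$$\sum_{j\le N}\Gamma^{(j)}(r(\theta_0))\frac{(r(\theta)-r(\theta_0))^j}{j!}.$$
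This function is holomorphic and bounded by $e^{CN}$ on $|\theta-\theta_0|\le1$.
By Cauchy's estimate the derivative is at most $(C_1N)^N$, with $C_1$ independent
of $N$. Integrating by parts $N$ times gives $|I|\le2\pi(C_1N/k)^N$. With
$N=\lfloor k/(eC_1)\rfloor$ we get $|I|\le Ce^{-ck}$.

(iii) Let the law of $X_i$ be the $k$-point Gauss quadrature for $\gamma_1$. We
recall its properties \cite{Szego}. It is a probability measure on the zeros of
the Hermite polynomial $He_k$. The quadrature error $Ef(G_1)-Ef(X_1)$ vanishes
for polynomials of degree less than $2k$, and is nonnegative for polynomials with
$f^{(2k)}\ge0$. Hence $EX_1^{2j}\le EG_1^{2j}$ for all $j$, and (E) holds. The
function $He_k(x)e^{-x^2/4}$ solves $y''+(k+\frac12-\frac{x^2}4)y=0$, so by
Sturm's comparison theorem the zeros are at least $\pi/\sqrt{k+1/2}$ apart.
Testing with the distance to the set of zeros gives $W(X,G)\ge c/\sqrt k$. An
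interval of length $c/\sqrt k$ in $[-1,1]$ without zeros gives
$d_K(X_1,G_1)\ge c/\sqrt k$. By Taylor's formula,
$|\varphi_{X_1}(s)-e^{-s^2/2}|\le2s^{2k}/k!$, and so
\begin{equation}\label{eq:quad}
|\varphi_X(ta)-\varphi_G(ta)|\le2(\rho t)^{2k}/k!,\qquad|a|\le\rho.
\end{equation}

To define $Y$, let $u(t)=e^{-\cosh t}$. Moving the contour to
$\mathrm{Im}\,t=\pm1$ shows that its Fourier transform, which is real, satisfies
$|\hat u(y)|\le Ce^{-|y|}$. The probability density proportional to $\hat u^2$
has characteristic function proportional to $u*u$. Moreover
$u*u(t)\le Ce^{-\cosh(t/2)}$, because
$\cosh v+\cosh(t-v)\ge\frac12\cosh v+\cosh(t/2)$. After rescaling we obtain $Y$
with
$$Ee^{|Y|/K}\le2,\qquad|\varphi_Y(t)|\le Ce^{-\cosh ct}.$$
For $t\ge C\log k$ we have $\cosh ct\ge2kt$, and hence
$t^{2k-1}e^{-\cosh ct}\le e^{-t}$. Take $Y$ independent of $X$ and $G$. The
inversion formula and \eqref{eq:quad} give
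$$d_K(a\cdot X+Y,a\cdot G+Y)\le\frac{\rho^{2k}}{k!}
\int_0^\infty t^{2k-1}|\varphi_Y(t)|\,dt\le\frac{(C\log k)^{2k}}{k!}.$$
This is at most $\frac12e^{-\frac12k\log k}$ for large $k$, and
$\Delta_\rho(G;Y)=0$.
\end{proof}

The next three propositions show that these examples are the worst possible. For
independent coordinates we prove a nonuniform bound, and the coordinates need not
have the same law.

\begin{prop}\label{prop:KS}
Let $X$ satisfy \textup{(M)}, have independent coordinates, and let
$\Delta_1(X)\le\eps$. Then for all $i$ and $x$,
$$|P(X_i\le x)-\Phi(x)|\le\frac{C\eps^{2/(n+1)}}{1+x^2}.$$
In particular, $W(X,G)\le C\eps^{2/(n+1)}$.
\end{prop}
\begin{proof}
The second assertion follows from the first, since
$W(X,G)\le\sum_iW(X_i,G_i)$ and $W(X_i,G_i)$ is the $L^1$ distance between the
distribution functions. By symmetry we take $i=1$. Let $\nu$ be the law of $X_1$
minus the law of $G_1$, and let $d=n-1$.

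\emph{Step 1: smooth test functions.} We claim that, for some $N_0=N_0(n)$,
\begin{equation}\label{eq:coarse}
\Big|\int h\,d\nu\Big|\le C\eps^{0.85}\|h\|_{C^{N_0}(\R)}.
\end{equation}
Let $B=\eps^{-1/40}$, $r=100n+1$ and $N_0=2r+1$, and suppose
$\|h\|_{C^{N_0}}\le1$. Since $|\nu|(\{|x|>B\})\le C\eps$, after a smooth cutoff
we may assume that $h$ is supported in $[-2B,2B]$. Following Whitney
\cite{Whitney}, write
$$h(x)=F_0(x^2)+xF_1(x^2),\qquad\|F_j\|_{C^r}\le C,\qquad
\mathrm{supp}\,F_j\subset[-1,4B^2].$$
Indeed, the identity $f(x)/x=\int_0^1f'(\tau x)\,d\tau$ for odd $f$ shows that
division by $x$ costs one derivative, and that $\frac1{2x}\frac d{dx}$ costs two
on even functions. To the left of $0$ we extend $F_j$ by its Taylor polynomial
times a cutoff. Thus $|\hat F_j(t)|\le CB^2\<t\>^{-r}$. Insert the Fourier
inversion formula for $F_j$ into $\int h\,d\nu$. Lemma \ref{lem:low} with $m=1$
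bounds the contribution of $|t|\le T$ by $CB^2\eps^{0.9}$, and the rest is at
most $CB^2T^{1-r}=CB^2\eps$. This proves \eqref{eq:coarse}, and the same bound
holds for every coordinate.

\emph{Step 2: removing the other coordinates.} Let $U$ be independent of $X$,
with a fixed smooth density on $\R^d$ supported in
$\{\frac14\le|y|\le\frac12\}$. Put $\tilde X=(X_2,\dots,X_n)$ and
$Q=|\tilde X+U|^2$. We claim that
\begin{equation}\label{eq:symbol}
|\varphi_Q(t)|\ge c\<t\>^{-d/2},\qquad|\varphi_Q'(t)|\le C\<t\>^{-d/2-1},
\qquad t\in\R.
\end{equation}
The density of $\tilde X+U$ is a Schwartz function, so Fresnel's formula gives,
for $\pm t>0$,
$$\varphi_Q(t)=\frac{e^{\pm i\pi d/4}}{(4\pi|t|)^{d/2}}
\int_{\R^d}\varphi_{\tilde X}(\xi)\varphi_U(\xi)e^{-i|\xi|^2/(4t)}d\xi.$$
As $\varphi_U$ decays rapidly, this gives the bound on $\varphi_Q'$ for
$|t|\ge1$. For $|t|\le1$ use $EQ\le C$. If $\tilde X$ were standard normal,
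$\varphi_Q$ would equal
$$\varphi_0(t)=(1-2it)^{-d/2}E\exp\frac{it|U|^2}{1-2it}.$$
The exponent has modulus at most $1/8$, so $|\varphi_0(t)|\ge c\<t\>^{-d/2}$. By
Step 1, $\tilde X$ tends weakly to the standard normal law as $\eps\to0$,
uniformly over the admissible $X$. Hence $\<t\>^{d/2}|\varphi_Q-\varphi_0|\to0$
uniformly. For $|t|\le1$ this follows from the weak convergence of $Q$, and for
$|t|\ge1$ from Fresnel's formula and dominated convergence. This proves
\eqref{eq:symbol}.

For $F\in C_c^\infty(\R)$, with $\hat F(t)=\int F(q)e^{-itq}dq$, define
$$\mathcal DF(q)=\frac1{2\pi}\int\frac{\hat F(t)}{\varphi_Q(t)}e^{itq}dt,
\qquad\text{so that}\qquad E\,\mathcal DF(q+Q)=F(q).$$
All derivatives of $1/\varphi_Q$ grow at most polynomially, so $\mathcal D$ is
continuous on the Schwartz space. Suppose that $A\ge1\ge\delta$, that $F$ is
supported in an interval of length $A\delta$, and that
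$|F^{(j)}|\le A\delta^{-j}$ for $j\le n+2$. Then
\begin{equation}\label{eq:dec}
\|(\mathcal DF)'\|_1\le CA^3\delta^{-d/2}.
\end{equation}
To see this, translate the interval so that it contains $0$. Then
$|\hat F|\le CA^2\delta\<\delta t\>^{-n-2}$ and
$|\hat F'|\le CA^3\delta^2\<\delta t\>^{-n-2}$. By \eqref{eq:symbol} and
$\<t\>\le\<\delta t\>/\delta$, the function $\mu(t)=t\hat F(t)/\varphi_Q(t)$
satisfies
$$|\mu(t)|+\delta^{-1}|\mu'(t)|\le CA^3\delta^{-d/2}\<\delta t\>^{-2}.$$
Carlson's inequality $\|f\|_1^2\le C\|\hat f\|_2\|\hat f'\|_2$ now gives
\eqref{eq:dec}.

\emph{Step 3: smoothness in the first shift.} For $|\alpha|\le\frac12$ let
$v(\alpha,q)=P((X_1+\alpha)^2+Q\le q)$. The shift $(\alpha,U)$ lies in the unit
ball, so we may replace it by $(\alpha^2+|U|^2)^{1/2}e_1$ with error at most
$\eps$. Thus $|v-\bar v|\le\eps$, where
$$\bar v(\alpha,q)=\int P(|X+\sqrt y\,e_1|^2\le q)\,p(y-\alpha^2)\,dy$$
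and $p\in C_c^\infty(0,\infty)$ is the density of $|U|^2$. Here $\alpha$ occurs
only in $p$, so each $\alpha$-derivative of $\bar v$ is bounded uniformly in $q$
and $X$. Since $X_1$ and $Q$ are independent,
$$EF((X_1+\alpha)^2)=E\,\mathcal DF((X_1+\alpha)^2+Q)
=-\int(\mathcal DF)'(q)\,v(\alpha,q)\,dq.$$
Define $S_F(\alpha)$ by the last expression with $\bar v$ in place of $v$. It is
linear in $F$, and
\begin{equation}\label{eq:S}
|EF((X_1+\alpha)^2)-S_F(\alpha)|\le\eps\|(\mathcal DF)'\|_1,\qquad
|S_F^{(j)}(\alpha)|\le C_j\|(\mathcal DF)'\|_1.
\end{equation}

\emph{Step 4: oscillating test functions.} Let $N=20N_0$. Let $w$ be smooth and
supported in $[-1,1]$, with $\|w\|_{C^{n+2}}\le C$ and $\int x^jw(x)\,dx=0$ for
$0\le j<N$. We claim that for $x_0\in\R$ and $0<\delta\le\frac18$,
\begin{equation}\label{eq:fine}
\Big|\int w\Big(\frac{x-x_0}\delta\Big)d\nu(x)\Big|
\le C\<x_0\>^3\delta^{-d/2}(\eps+\delta^N).
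\end{equation}
We have $w=w_*^{(N)}$, where $w_*$ is supported in $[-1,1]$ and
$\|w_*\|_{C^{n+2}}\le C$. Integration by parts shows that the normal part of
$\nu$ contributes $O(\delta^N)$. Replacing $X$ by $-X$ if necessary, assume
$x_0\ge0$.

For $r\in[x_0+\frac14,x_0+\frac12]$ put $F_r(q)=w((\sqrt q-r)/\delta)$ for $q>0$
and $F_r(q)=0$ otherwise. Define $F_r^*$ from $w_*$ in the same way. Both
functions satisfy \eqref{eq:dec} with $A=C\<x_0\>$. For
$\alpha\in[\frac14,\frac12]$ we have
$$F_{x_0+\alpha}((X_1+\alpha)^2)=w\Big(\frac{X_1-x_0}\delta\Big)
+w\Big(\frac{-X_1-x_0-2\alpha}\delta\Big).$$
Integrate against a fixed probability density
$\chi\in C_c^\infty(\frac14,\frac12)$ in $\alpha$. The last term becomes
$O(\delta^N)$, uniformly in $X_1$, by integration by parts. So \eqref{eq:S} gives
$$Ew\Big(\frac{X_1-x_0}\delta\Big)=\int\chi(\alpha)S_{F_{x_0+\alpha}}(\alpha)\,d\alpha
+O\big(\delta^N+\<x_0\>^3\delta^{-d/2}\eps\big).$$
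The function $s(\alpha,r)=S_{F_r^*}(\alpha)$ is smooth, and
$S_{F_r}(\alpha)=(-\delta\partial_r)^Ns(\alpha,r)$. Write
$-\partial_r=\partial_\alpha-(\partial_\alpha+\partial_r)$. The operator in
parentheses is the derivative along the line $r=x_0+\alpha$, so it can be moved
onto $\chi$. The last integral therefore equals
$$\delta^N\sum_{j=0}^N\binom Nj\int\chi^{(j)}(\alpha)\,
(\partial_\alpha^{N-j}s)(\alpha,x_0+\alpha)\,d\alpha.$$
By \eqref{eq:S} this is $O(\delta^N\<x_0\>^3\delta^{-d/2})$, which proves
\eqref{eq:fine}.

\emph{Step 5: summing over scales.} Fix a smooth $H:\R\to[0,1]$ equal to $1$ on
$(-\infty,-1]$ and to $0$ on $[1,\infty)$. For $0<\delta\le1$ let
$h(x)=H((x-x_0)/\delta)$. We show that
\begin{equation}\label{eq:step}
\Big|\int h\,d\nu\Big|\le C\eps^{0.8}+C\<x_0\>^3\eps\,\delta^{-d/2}.
\end{equation}
Put $\delta_*=\eps^{1/N}$, so that $\delta_*^{-N_0}=\eps^{-0.05}$. If
$\delta\ge\delta_*$, use \eqref{eq:coarse}. Otherwise let $\delta_j=2^j\delta$,
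and let $l$ be the first index with $\delta_l\ge\delta_*$. Fix
$\beta\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders
$1,\dots,N$, and put $\beta_j(x)=\delta_j^{-1}\beta(x/\delta_j)$. Then
$$h=(h-h*\beta_0)+\sum_{0\le j<l}h*(\beta_j-\beta_{j+1})+h*\beta_l.$$
The last term contributes $O(\eps^{0.8})$ by \eqref{eq:coarse}. The $j$th term of
the sum is supported in $|x-x_0|\le3\delta_j$, and its $k$th derivative is
$O(\delta_j^{-k})$. Its moments of order less than $N$ vanish, because those of
its derivative $h'*(\beta_j-\beta_{j+1})$ vanish up to order $N$. The same
statements hold for the first term, with $j=0$. So \eqref{eq:fine} applies at
scale $3\delta_j$, where $(3\delta_j)^N\le C\eps$. Summing a geometric series
gives \eqref{eq:step}.

The indicator of $(-\infty,x]$ lies between the functions $h$ with $x_0=x-\delta$
and $x_0=x+\delta$. Hence
$$|P(X_1\le x)-\Phi(x)|\le C\big(\delta e^{-x^2/4}+\eps^{0.8}
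+\<x\>^3\eps\,\delta^{-d/2}\big).$$
Let $\lambda=\eps^{2/(n+1)}$, so that $\eps\lambda^{-d/2}=\lambda$ and
$\eps^{0.8}\le\lambda^{6/5}$. If $\lambda\<x\>^{10}\le1$, take
$\delta=\lambda\<x\>^{10}$; then all three terms are $O(\lambda\<x\>^{-2})$.
Otherwise Markov's inequality bounds the left side by
$C\<x\>^{-12}\le C\lambda\<x\>^{-2}$.
\end{proof}

For a pair of independent vectors, the whole loss comes from the comparison of
$X$ with its rotation $X^*$.

\begin{prop}\label{prop:Cook}
Let $X$ satisfy \textup{(M)}, let $X',X''$ be independent, and let
$\Delta_1(X)\le\eps$. Then $W(X,G)\le C/L$.
\end{prop}
\begin{proof}
Couple $X^*$ and $G$ so that they have the same direction. By Lemma
\ref{lem:low}, and Lemma \ref{lem:smooth} with $\Lambda=L^2$,
$$W(X^*,G)\le W(|X|,|G|)\le W(|X|^2,|G|^2)^{1/2}\le C/L.$$
It remains to bound $W(X,X^*)$. Let $\sigma$ be the law of $X$ minus the law of
$X^*$.

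\emph{Step 1: a localized Fourier estimate.} Let $1\le R\le L^{1/6}$ and
$\tau=\kappa L/R^3$, where the constant $\kappa>0$ is chosen below. For small
$\eps$ we have $\tau\ge1$. The entire function
$$f(\zeta)=\int e^{-\tau|x|^2+\zeta\cdot x}d\sigma(x)$$
satisfies $|f(\zeta)|\le2e^{|\zeta|^2/(4\tau)}$. For real $|a|\le1$,
\eqref{eq:star} gives
$$|f(-2\tau a)|=e^{\tau|a|^2}\big|Ee^{-\tau|X+a|^2}-Ee^{-\tau|X^*+a|^2}\big|
\le e^\tau\eps.$$
Apply Lemma \ref{lem:ext} with $r=2\tau$, $\ell=7n\tau R$,
$B=2e^{441n^2\tau R^2}$ and $D=\lceil2(441n^2+1)\tau R^2\rceil$. For
$|\zeta|\le\ell$ it gives
$$|f(\zeta)|\le(11nR)^De^\tau\eps+6e^{-\tau R^2}
\le e^{C_2\tau R^3-L}+6e^{-\tau R^2},$$
where $C_2$ depends only on $n$. With $\kappa=1/(C_2+1)$ we get
$|f(\zeta)|\le7e^{-\tau R^2}$.

We now replace the Gaussian weight by a cutoff. Let $N=\lceil8\tau R^2\rceil$ and
$$\omega(x)=e^{-\tau|x|^2}\sum_{j=0}^N\frac{(\tau|x|^2)^j}{j!}.$$
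This is the probability that a Poisson variable with mean $\tau|x|^2$ is at most
$N$. Hence $0\le\omega\le1$, and
\begin{equation}\label{eq:om}
1-\omega(x)\le e^{\tau|x|^2}2^{-N}\le e^{-\tau R^2},\qquad|x|\le2R.
\end{equation}
With $\nabla^2=\sum_k\partial^2_{\zeta_k}$ we have
$$\int\omega(x)e^{is\cdot x}d\sigma(x)=\sum_{j=0}^N\frac{\tau^j}{j!}(\nabla^2)^jf(is).$$
For $|s|\le\tau$, the polydisc with center $is$ and radius $b=6\sqrt n\,\tau R$
lies in the ball $|\zeta|\le\ell$. By Cauchy's estimate, the $j$th term is at
most $7e^{-\tau R^2}$ times
$$\frac{\tau^jn^j(2j)!}{j!\,b^{2j}}\le\Big(\frac{2nN\tau}{b^2}\Big)^j\le2^{-j}.$$
Consequently,
\begin{equation}\label{eq:loc}
\Big|\int\omega(x)e^{is\cdot x}d\sigma(x)\Big|\le14e^{-\tau R^2},\qquad|s|\le\tau.
\end{equation}

\emph{Step 2: dyadic decomposition.} Let $\mathrm{Lip}(h)\le1$ and $h(0)=0$. Put
$\chi(x)=\min(1,(2-2|x|)_+)$, $h_1=h\chi$, and
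$h_R(x)=h(x)(\chi(x/R)-\chi(2x/R))$ for $R=2,4,8,\dots$ with $R\le L^{1/6}$. The
function $h-\sum_Rh_R$ is bounded by $|x|$ and vanishes for $|x|\le L^{1/6}/4$.
Its integral against $\sigma$ is therefore $O(1/L)$, by the bound on $E|X|^7$.

Each $h_R$ is $C$-Lipschitz, bounded by $R$ and supported in $|x|\le R$. For
$R\ge2$ it vanishes on $|x|\le R/4$. Take the $\tau$ and $\omega$ which belong to
$R$, put $g_R=h_R*J_\tau$, and write
$$h_R=\omega g_R+(1-\omega)g_R+(h_R-g_R).$$
Everywhere $|g_R|\le CR$ and $|h_R-g_R|\le C/\tau$. At distance at least $R/8$
from the support of $h_R$ we have $|g_R|\le CR(\tau R)^{-4}\le CL^{-2}$. Note also
that $\tau R^2\ge\kappa L^{5/6}$.

By Fourier inversion and \eqref{eq:loc}, the integral of $\omega g_R$ against
$\sigma$ is $O(\tau^nR^{n+1}e^{-\tau R^2})=O(L^{-2})$. The function
$(1-\omega)g_R$ is $O(L^{-2})$ everywhere, by \eqref{eq:om} for $|x|\le2R$ and by
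the decay of $g_R$ for $|x|>2R$. Finally, for $R\ge2$,
$$\int|h_R-g_R|\,d|\sigma|\le\frac C\tau P(|X|\ge R/8)+\frac C{L^2}
\le\frac C{RL}+\frac C{L^2},$$
and for $R=1$ this integral is at most $C/\tau\le C/L$. There are $O(\log L)$
values of $R$, and $\sum1/R\le2$. Hence $|\int h\,d\sigma|\le C/L$.
\end{proof}

In the last upper bound the added term may depend on $X$ in any way.

\begin{prop}\label{prop:Ejs}
Let $X$ satisfy \textup{(E)} and let $X',X''$ be independent. Let $V$ be a random
variable with $Ee^{|V|/K}\le2$ and $\Delta_1(X;V)\le\eps$. Then
$W(X,G)\le C\sqrt{(\log L)/L}$.
\end{prop}
\begin{proof}
Fix real vectors $s,\tilde s$ with $|s|=|\tilde s|\le1$. The function
$$f(t)=Ee^{is\cdot X+itV}-Ee^{i\tilde s\cdot X+itV}$$
is holomorphic and bounded by $4$ in the strip $|\mathrm{Im}\,t|<1/K$. For
$t\in[1,2]$, inequality \eqref{eq:cf} with the shifts $s/t$ and $\tilde s/t$
gives $|f(t)|\le C\eps^{1/2}$. Let $4\vartheta>0$ be the harmonic measure of
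$[1,2]$ at $0$ in the strip slit along $[1,2]$. By the two-constants theorem,
$|f(0)|\le C\eps^{2\vartheta}$. Averaging over $\tilde s$, we get
$|\varphi_X-\varphi_{X^*}|\le C\eps^{2\vartheta}$ on the unit ball. By Lemma
\ref{lem:int} with $N=4$, the derivatives of $\varphi_X-\varphi_{X^*}$ of order
at most $2$ are $O(\eps^\vartheta)$ there.

For $j\le m<k$, the operator $\partial_k(s_j\partial_k-s_k\partial_j)$
annihilates the radial function $\varphi_{X^*}$. Apply it to
$\varphi_X(s)=\varphi_{X'}(s')\varphi_{X''}(s'')$, set $s''=0$ and use
$EX_k^2=1$. We obtain
\begin{equation}\label{eq:Max}
\nabla\varphi_{X'}(s')+s'\varphi_{X'}(s')=O(\eps^\vartheta),\qquad|s'|\le1.
\end{equation}
Integrating along rays gives
$\varphi_{X'}(s')=e^{-|s'|^2/2}+O(\eps^\vartheta)$, and the same holds for $X''$.
So $g=\varphi_X-\varphi_G$ is $O(\eps^\vartheta)$ on the real unit ball.

By (E), $g$ is entire and $|g(\zeta)|\le3e^{K|\zeta|^2/4}$. For $\Lambda\ge1$,
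Lemma \ref{lem:ext} with $r=1$, $\ell=\Lambda$ and
$D=\lceil2(9K+1)\Lambda^2\rceil$ yields
$$\sup_{|s|\le\Lambda}|g(s)|\le C(3\Lambda)^D\eps^\vartheta+9e^{-\Lambda^2}.$$
Take $\Lambda^2=\kappa L/\log L$, with $\kappa>0$ so small that
$(3\Lambda)^D\le\eps^{-\vartheta/2}$. Lemma \ref{lem:smooth} gives
$W(X,G)\le C/\Lambda$.
\end{proof}

Together, the four propositions give the result announced in the introduction.

\begin{theo}\label{th:main}
Fix $1\le m<n$, $1\le\rho<\infty$ and $K\ge4n$. Consider the supremum of $W(X,G)$
over random vectors $X$ satisfying \textup{(E)}, and denote it by
\begin{itemize}
\item $w_1(\eps)$, if $X_1,\dots,X_n$ are required to be independent, with
$\Delta_\rho(X)\le\eps$;
\item $w_2(\eps)$, if $X',X''$ are required to be independent, with
$\Delta_\rho(X)\le\eps$;
\item $w_3(\eps)$, if we require $Y,Z$ such that $(X',Y)$, $(X'',Z)$ are
independent, $Ee^{|Y+Z|/K}\le2$ and $\Delta_\rho(X;Y+Z)\le\eps$.
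\end{itemize}
Then, as $\eps\to0$, with constants depending only on $n,\rho,K$,
$$w_1(\eps)\asymp\eps^{2/(n+1)},\qquad
w_2(\eps)\asymp\frac1{\log(1/\eps)}\ \ (n\ge3),\qquad
w_3(\eps)\asymp\sqrt{\frac{\log\log(1/\eps)}{\log(1/\eps)}}.$$
For $n=2$ we have $w_2=w_1$. The orders of $w_1$ and $w_3$ do not change if the
$X_i$ are required to be i.i.d.
\end{theo}
\begin{proof}
Since $\Delta_1\le\Delta_\rho$, the upper bounds are Propositions \ref{prop:KS},
\ref{prop:Cook} and \ref{prop:Ejs}. For the lower bounds use the three parts of
Proposition \ref{prop:ex}, with $Z=0$ in the third. Take for $k$ the first odd
integer above $C\eps^{-2/(n+1)}$, $CL$ and $4L/\log L$, respectively, with $C$
large. For $n=2$ the first two classes coincide.
\end{proof}

\begin{center} Open Problems and Remark
\end{center}

\noindent\textbf{Remark.} The logarithmic rates require bounded shifts. Suppose
that in Proposition \ref{prop:Ejs} we have $\Delta_\rho(X;V)\le\eps$ for every
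$\rho$. Dividing the statistic by $|a|\to\infty$ gives
$d_K(u\cdot X,v\cdot X)\le\eps$ for all unit vectors $u,v$. Hence
$|\varphi_X(s)-\varphi_{X^*}(s)|\le C\eps^{1/2}|s|$ on all of $\R^n$. Let
$1\le\Lambda\le\eps^{-1/4}$. Lemma \ref{lem:int}, applied on balls of radius $1$,
gives \eqref{eq:Max} for $|s'|\le\Lambda$ with error
$O(\eps^{1/4}\Lambda^{3/2})$. Integration along rays and Lemma \ref{lem:smooth}
then give $W(X,G)\le C/\Lambda+C\eps^{1/4}\Lambda^{2n+4}$, which is a positive
power of $\eps$ for a suitable $\Lambda$.

\medskip
\noindent\textbf{Problem 1.} In view of the remark, $w_2$ and $w_3$ pass from a
logarithm to a power as $\rho$ grows with $1/\eps$. What are their orders as
functions of both $\eps$ and $\rho$?

\medskip
\noindent\textbf{Problem 2.} The proof of Proposition \ref{prop:KS} uses finitely
many moments, and we made no attempt to reduce their number. What is the weakest
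moment bound under which the exponent $2/(n+1)$ survives?

\end{document}
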